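\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nag}{\operatorname{NG}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Learning in Zero-Sum Markov Games: The Optimal Anytime Rate\\ in Expectation, Without Reachability or Mixing Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two players who learn a discounted zero-sum Markov game along one trajectory, each seeing only the states and her own actions and payoffs. Assuming that some joint strategy induces an irreducible aperiodic chain, Ouhamma and Kamgarpour give a sample complexity of $\tO(\epsilon^{-(24d_r+32)})$ for an expected Nash gap of $\epsilon$, where $d_r$ is the number of steps that chain needs to connect all states. We reduce this to $\tO(\epsilon^{-3})$. The expected Nash gap of the strategies played in round $t$ is $\tO(t^{-1/3})$ for every $t$, all constants are polynomial, and the players need no knowledge of the dynamics and no shared seed. The result follows from a theorem that holds in every finite game, in which the accuracy at a state scales with the square root of the time needed to travel there. A lower bound shows that $1/3$ is the best anytime exponent, and more generally that $1/(2+p)$ is the best one in $L^p$.
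\end{abstract}

\section{Introduction}

Every finite discounted zero-sum Markov game has a stationary Nash equilibrium \citep{shapley}. A basic question in multi-agent learning is how quickly two players come to play one when they do not know the game. In payoff-based decentralized learning, neither player sees the actions or the strategy of the other. A learning rule should then converge in self-play, and it should be rational, meaning that it finds a best response to a stationary opponent \citep{bowling}.

The obstacle specific to Markov games is exploration. The Nash gap is a maximum over all states, including states that equilibrium play avoids. The players must visit these states to learn them, and each such visit requires playing badly.

\paragraph{Reachability assumption.} Most finite-time results avoid this conflict by assuming that \emph{every} pair of stationary strategies reaches every state quickly \citep{wei,cai,chen24,zhang26}. The best last-iterate rate we know of under this strong reachability assumption is $\tO(t^{-1/4})$ \citep{zhang26}.

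\paragraph{Mixing-time assumption.} \citet{chen23} assume only that \emph{one} reference strategy induces an irreducible chain that mixes, and prove convergence up to a smoothing bias. Under the same assumption, \citet{ouhamma} control the bias with Tsallis entropy and give the rate $\tO(t^{-1/(24d_r+32)})$ for the expected Nash gap. Here $d_r$ can be as large as the number of states or larger, and tuning their algorithm requires parameters of the reference chain. They suggest that an exponential dependence on $d_r$ may be inherent. This raises the following question.

\begin{center}
\textbf{\textit{Must the convergence exponent depend on how deep the states lie,\\ and is a reference strategy needed at all?}}
\end{center}

\paragraph{Contributions.} For the expected Nash gap, the answer to both parts is no. We give a decentralized and rational algorithm and prove the following.
\begin{itemize}
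\item In every finite game, with probability $1-\tO(1/(\epsilon^2t))$, the strategies of round $t$ have Nash gap at most $\epsilon\sqrt{1+d}$ at all states whose travel time from the current state is $d$, for all $d$ at once (Theorem~\ref{thm:main}). The hidden factor does not depend on the dynamics.
\item If all travel times are at most $D$, the expected Nash gap is $\tO(\sqrt D\,t^{-1/3})$. It is $\tO((D/t)^{1/3})$ when $D$ is known (Corollary~\ref{cor:rate}). This covers every game treated by \citet{ouhamma}.
\item The anytime rate $(D/t)^{1/3}$ is optimal in $D$ and $t$, even for a centralized learner. In $L^p$, the optimal exponent over this class of games is $1/(2+p)$ (Theorem~\ref{thm:lower}).
\end{itemize}
Two ideas drive the upper bound. First, a single potential decides whether to learn at the current state, to travel to a less well understood state, or to play the current candidate equilibrium. It limits the expected number of bad rounds to $\tO(\epsilon^{-2})$. Second, the players restart at random times read from the trajectory itself, so that no fixed round is likely to be bad.

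\textbf{Organization.} Section~\ref{sec:prelim} describes the model. Section~\ref{sec:algo} states the algorithm and the results, and Section~\ref{sec:sketch} explains the proof. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.} We write $-i$ for the other player, $x_+=\max\{x,0\}$, and $\|X\|_p=(\bE|X|^p)^{1/p}$. For a distribution $P$ and a function $f$ on states, $Pf=\sum_yP(y)f(y)$. The letter $C$ denotes a universal constant that may change between statements.

\subsection{Setting}

The game has states $\cS=\{1,\dots,S\}$, action sets $\cA^1,\cA^2$ of size at most $A$, and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. In round $t=1,2,\dots$, the players see $s_t$ and choose $a_t^1,a_t^2$. The \emph{outcome} $o_t=(r_t,s_{t+1})\in[-1,1]\times\cS$ is drawn from a law that depends only on $(s_t,a_t^1,a_t^2)$, with state marginal $P(\cdot\mid s_t,a_t^1,a_t^2)$. The payoffs are $r_t^1=r_t$ and $r_t^2=-r_t$. Deterministic rewards are a special case. The state is never reset.

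For a pair $\pi=(\pi^1,\pi^2)$ of stationary strategies, let $v^i_\pi(s)$ be the expected discounted payoff of player $i$ from $s$. Since $v^1_\pi+v^2_\pi=0$, the total gain from unilateral deviations is
\[
\nag(\pi;s)=\sum_{i=1,2}\max_{\hat\pi^i}v^i_{\hat\pi^i,\pi^{-i}}(s)\in[0,2H].
\]
The Nash gap of \citet{ouhamma} is $\nag(\pi)=\max_s\nag(\pi;s)$.

\paragraph{Payoff-based information.} Player $i$ knows $S$, $A$, $\gamma$, her index and her action set. She observes the states and her own actions and payoffs, and she has private randomness. There is no communication channel and no shared seed. After seeing $s_t$, she selects a stationary strategy $\pi_t^i$ and draws $a_t^i\sim\pi_t^i(\cdot\mid s_t)$. All our guarantees concern the played pair $\pi_t$.

\subsection{Limiting assumptions in state-of-the-art}

\begin{definition}[Travel time]
The travel time $d(x,s)\in[0,\infty]$ is the infimum, over pairs of stationary strategies, of the expected number of steps needed to reach $s$ from $x$, with $d(s,s)=0$. The diameter is $D=\max_{x,s}d(x,s)$.
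\end{definition}

This is the diameter of \citet{jaksch} for a single agent who controls both players.

\paragraph{Strong reachability.} This assumption bounds the expected hitting times under all pairs of strategies. Any such bound is also a bound on $D$.

\paragraph{A mixing reference strategy.} Assumption~1 of \citet{ouhamma} asks for a pair $\pi_r$ whose chain $P_{\pi_r}$ is irreducible and mixes to a distribution $\mu_r$. Their bound involves $\mu_{r,\min}=\min_s\mu_r(s)$, a rate $\rho_r<1$ with $\max_x\|P^k_{\pi_r}(x,\cdot)-\mu_r\|_{\rm TV}\le2\rho_r^k$, and the least $d_r$ for which all entries of $P_{\pi_r}^{d_r}$ are positive. Once $2\rho_r^k\le\mu_{r,\min}/2$, each block of $k$ steps ends in a given state with probability at least $\mu_{r,\min}/2$. Hence
\begin{equation}\label{eq:D}
D\le\frac{2}{\mu_{r,\min}}\left\lceil\frac{\ln(4/\mu_{r,\min})}{\ln(1/\rho_r)}\right\rceil .
\end{equation}

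In a general game some states cannot be reached, and nothing can be learned about them. We therefore let the required accuracy depend on the travel time.

\begin{definition}[Equilibrium around a state]
A pair $\pi$ is an $\epsilon$-equilibrium around $x$ if
\[
\nag(\pi;s)\le\epsilon\sqrt{1+d(x,s)}\qquad\text{for all }s\in\cS .
\]
\end{definition}

Such a pair satisfies $\nag(\pi;x)\le\epsilon$ and $\nag(\pi)\le\epsilon\sqrt{1+D}$.

\section{Algorithm and sample complexity}\label{sec:algo}

\subsection{Algorithm}

Because the game is zero-sum, both players know every outcome $o_t$. A variable computed from the states and outcomes alone is called \emph{common}. Each player keeps her own copy of it, and the two copies always agree.

\paragraph{Inner loop.} Algorithm~\ref{alg:inner} takes an accuracy $\epsilon\in(0,H]$ and a horizon $T$. Its parameters are
\[
L=\lceil4\ln(2SAT)\rceil,\qquad M=A^2L,\qquad c=\frac{\epsilon^2}{8H^2},\qquad b(n)=\frac{2SL}{\max\{n,1\}} .
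\]
It has three kinds of rounds.

In \emph{committed} rounds, player $i$ follows her candidate equilibrium strategy $\bar\pi^i$.

In \emph{travel} rounds, both players compute the same label $\ell\in\{1,\dots,M\}$, and each turns it into an action through a private random table $\varphi^i$. We write $n(s,\ell)$ for the number of past travel rounds at $s$ with label $\ell$. We write $\widehat P_{s,\ell}$ for the empirical law of their next states, taken to be uniform if there are none.

In \emph{learning} rounds, the players improve $\bar\pi$ by V-learning with monotone value updates \citep{bai,jin}, organized in stages as in \citet{zzj} and \citet{mao}. The learning rounds at each state are split into consecutive \emph{stages} of lengths
\[
m_1=\lceil H\rceil,\qquad m_{k+1}=\lfloor(1+1/H)m_k\rfloor .
\]
In a stage of length $m$, each player runs a new copy of EXP3-IX \citep{kocak,neu} with $\eta=\sqrt{L/(Am)}$. In the $h$-th round of the stage she draws $a_h\sim\nu_h$ and receives a loss $g_h\in[0,1]$, where
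\begin{equation}\label{eq:ix}
\nu_h(a)\propto\exp\Big(-\eta\sum_{h'<h}\hat g_{h'}(a)\Big),\qquad
\hat g_h(a)=\frac{g_h\one\{a_h=a\}}{\nu_h(a)+\eta}.
\end{equation}

\begin{algorithm}[ht]
\caption{Learn, travel or commit (player $i$, inputs $\epsilon$ and $T$)}\label{alg:inner}
\begin{algorithmic}[1]
\STATE Common: $u^1\equiv u^2\equiv\Phi\equiv1$ and $n\equiv0$. Throughout, $w=(u^1+u^2-1)_+$.
\STATE Private: $\bar\pi^i$ uniform, and $\varphi^i(1),\dots,\varphi^i(M)$ independent and uniform on $\cA^i$.
\FOR{$t=1,\dots,T$, with $s=s_t$}
\STATE Let $Q(\ell)=\widehat P_{s,\ell}\Phi+b(n(s,\ell))$, and let $\ell^*$ be its smallest maximizer.
\STATE $\Phi(s)\gets\min\big\{\Phi(s),\ (\max\{w(s)^2,Q(\ell^*)\}-c)_+\big\}$.\label{line:phi}
\IF{$\Phi(s)=0$}
\STATE \emph{Commit:} draw the action from $\bar\pi^i(\cdot\mid s)$.
\ELSIF{$Q(\ell^*)>w(s)^2$}
\STATE \emph{Travel:} play $\varphi^i(\ell^*)$, then update $n(s,\ell^*)$ and $\widehat P_{s,\ell^*}$ with $s_{t+1}$.
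\ELSE
\STATE \emph{Learn:} draw the action from the learner \eqref{eq:ix} of the current stage at $s$.
\STATE Compute $z^{i'}=(1-\gamma)\frac{1+r_t^{i'}}{2}+\gamma u^{i'}(s_{t+1})$ for $i'=1,2$. Give the learner the loss $1-z^i$.
\IF{this round completes a stage, of length $m$}
\STATE $\tilde u^{i'}\gets(\text{stage average of }z^{i'})+5\sqrt{AL/m}$ for $i'=1,2$.
\STATE If $\tilde u^{-i}<u^{-i}(s)$, set $\bar\pi^i(\cdot\mid s)$ to the average of her distributions $\nu_1^i,\dots,\nu_m^i$.
\STATE $u^{i'}(s)\gets\min\{u^{i'}(s),\tilde u^{i'}\}$ for $i'=1,2$.
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The played strategy $\pi_t^i$ is $\bar\pi^i$, with its distribution at $s_t$ replaced by the one used in round $t$. The quantity $2Hw(s)$ will bound the Nash gap of $\bar\pi$ at $s$. The potential $\Phi$ is an optimistic value for an auxiliary problem, in which each step costs $c$ and stopping at $s$ earns $w(s)^2$. The players commit when no trip is worth its cost.

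\paragraph{Outer loop.} Algorithm~\ref{alg:outer} alternates \emph{uniform phases}, which collect common random bits, with \emph{main phases}, which run the inner loop until a random time. The bits come from the comparison trick of \citet{vonneumann}, applied state by state as in \citet{elias} and \citet{blum}. Let $j(t)=\lfloor\log_2t\rfloor+1$, so that $2^{j(t)-1}\le t<2^{j(t)}$. Outcomes are ordered lexicographically.

\begin{algorithm}[ht]
\caption{Restarts drawn from the trajectory (input: a nonincreasing schedule $\epsilon:\mathbb N\to(0,H]$)}\label{alg:outer}
\begin{algorithmic}[1]
\STATE Set $t=1$. Create $2S$ empty bit strings, the \emph{registers}, indexed by $\cS\times\{0,1\}$. They are never erased.
\LOOP
\WHILE{every register has fewer than $j(t)$ bits}
\STATE Play the uniform strategy. Suppose this is the $k$-th uniform round at $s_t$ since round $1$.
\STATE If $k\ge2$ and $o_t$ differs from the outcome $o'$ of the $(k-1)$-th one, append $\one\{o_t>o'\}$ to register $(s_t,\,k\bmod2)$.
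\STATE $t\gets t+1$.
\ENDWHILE
\STATE Let $j=j(t)$. Read the first $j$ bits of the longest register as an integer $U\in\{0,\dots,2^j-1\}$.
\STATE In rounds $t,\dots,2^j+U-1$, run a new copy of Algorithm~\ref{alg:inner} with accuracy $\epsilon(2^{j+1})$ and horizon $2^{j+1}$. This is the main phase of \emph{level} $j$.
\STATE $t\gets2^j+U$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical statement}

\begin{theorem}[Nash gap bound]\label{thm:main}
Let both players follow Algorithm~\ref{alg:outer}. In every finite discounted zero-sum Markov game, from every initial state, and for every $t\ge1$,
\[
\bP\Big(\exists s\in\cS:\ \nag(\pi_t;s)>\epsilon(t)\sqrt{1+d(s_t,s)}\Big)\le\frac{C\,S^6A^2H^5\ln^4(2SAt)}{t\,\epsilon(4t)^2}.
\]
\end{theorem}

Balancing the accuracy against the failure probability gives convergence rates.

\begin{corollary}[Sample complexity]\label{cor:rate}
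Fix $p\ge1$ and $B\ge1$. Let $\kappa=S^6A^2H^3$, and use the schedule $\epsilon(t)=HB^{-1/2}\min\{1,(B\kappa/t)^{1/(2+p)}\}$. In every game, for all $R\ge0$ and $t\ge1$,
\[
\Big\|\max_{s:\,d(s_t,s)\le R}\nag(\pi_t;s)\Big\|_p\le CH\bigg(\sqrt{\frac{1+R}{B}}+\ln^4(2SAt)\bigg)\Big(\frac{B\kappa}{t}\Big)^{\frac1{2+p}} .
\]
In particular, if $D<\infty$, the choice $p=B=1$ gives
\begin{equation}\label{eq:rate}
\bE[\nag(\pi_t)]\le C\,S^2A^{2/3}H^2\,\big(\sqrt D+\ln^4(2SAt)\big)\,t^{-1/3}.
\end{equation}
With $p=1$ and $B=1+D$, the expected Nash gap is at most $\epsilon$ in every round after the first $\tO(S^6A^2H^6(1+D)/\epsilon^3)$.
\end{corollary}

By \eqref{eq:D}, the bound \eqref{eq:rate} applies under the assumption of \citet{ouhamma}. Its schedule uses only $S$, $A$ and $\gamma$.

\begin{corollary}[Rationality]\label{cor:rational}
Let player $i$ follow Algorithm~\ref{alg:outer} against a stationary strategy $\pi^{-i}$. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} hold with $\nag(\pi_t;s)$ equal to $\max_{\hat\pi^i}v^i_{\hat\pi^i,\pi^{-i}}(s)-v^i_{\pi^i_t,\pi^{-i}}(s)$, and with travel times computed with $\pi^{-i}$ held fixed.
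\end{corollary}

The next result shows that the exponents cannot be improved.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $p\ge1$, $B\ge1$ and an integer $k\ge1$. Let $p_k=p\big(1-(1-1/p)^k\big)$. There is a family of games $(\mathcal M_\Delta)_{|\Delta|\le1/4}$ with $S=k+2$, $A=2$, $\gamma=1/2$, deterministic rewards and $D\le2kB+4$, in all of which uniform play induces the same irreducible aperiodic chain, such that every learning algorithm, even a centralized one, satisfies
\[
\limsup_{t\to\infty}\ (t/B)^{\frac1{2+p_k}}\ \sup_\Delta\|\nag(\pi_t)\|_p\ \ge\ \frac1{15}.
\]
\end{theorem}

For $p=k=1$, this matches the rate $(D/t)^{1/3}$ up to logarithms. For general $p$, we have $p_k\to p$ as $k\to\infty$. Thus no anytime exponent larger than $1/(2+p)$ holds for all games with a mixing reference strategy, even with constants that depend arbitrarily on $S,A,\gamma,d_r,\rho_r$ and $\mu_{r,\min}$.

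\paragraph{Comparison with state-of-the-art.} The closest result is that of \citet{ouhamma}. We bound the same quantity from the same observations, and lower the exponent of $1/\epsilon$ from $24d_r+32$ to $3$. We also need no aperiodicity, no horizon and no knowledge of the reference chain.

Under strong reachability, \citet{cai} prove the rate $\tO(t^{-1/(9+\xi)})$ for any $\xi>0$, and \citet{zhang26} improves it to $\tO(t^{-1/4})$. With aperiodicity in addition, \citet{chen24} obtain $\tO(t^{-1/8})$ in expectation. Our expected gap decays faster than all three bounds, on a larger class of games. On the other hand, the bounds of \citet{cai} and \citet{zhang26} hold for all rounds on one high-probability event, which ours does not. For arbitrary games, \citet{cai} bound a time average of one-step gaps at the visited states. Theorem~\ref{thm:main} bounds the full Nash gap in each round, also at states off the path.

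For matrix games, \citet{fiegel} obtain the $L^p$ rate $\tO(t^{-1/(2+p)})$ for $p\le2$ by exploring in random rounds chosen with a shared seed. We borrow the idea of randomizing when to explore. We remove the seed, and we handle exploration that takes many steps and may be irreversible. Their lower bound rests on hidden actions, whereas ours rests on the cost of reaching a state.

\section{Proof sketch}\label{sec:sketch}

We first bound the number of bad rounds in the inner loop, and then turn this count into a bound for each round.

\subsection{Key properties of the inner loop}

Let $u_t^i$, $w_t$ and $\bar\pi_t$ be the values at the start of round $t$ of Algorithm~\ref{alg:inner}. Let $\Phi_t$ be the potential after line~\ref{line:phi} of that round, with $\Phi_0\equiv1$. The functions $u^i_t$, $w_t$ and $\Phi_t$ take values in $[0,1]$ and are nonincreasing in $t$. Appendix~\ref{app:conc} defines a concentration event $\cG$ with $\bP(\cG)\ge1-1/T$.

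\begin{lemma}[Certificate]\label{lem:cert}
On $\cG$, we have $\nag(\bar\pi_t;s)\le2Hw_t(s)$ for all $t\le T$ and $s\in\cS$.
\end{lemma}

\begin{lemma}[Potential lower bound]\label{lem:opt}
On $\cG$, for all $t\le T$ and $x,s\in\cS$,
\[
1-e^{-\Phi_t(x)}\ge\tfrac12w_t(s)^2-c\,(1+d(x,s)).
\]
\end{lemma}

In a committed round $\Phi_t(s_t)=0$, so the two lemmas show that $\pi_t$ is an $\epsilon$-equilibrium around $s_t$. The exponential in Lemma~\ref{lem:opt} absorbs the variance of the estimated transitions. A bonus of order $1/n$ is therefore enough, as in the reward-free exploration of \citet{menard}, and the bonuses sum to a polylogarithmic function of $T$.

\subsection{Drift inequalities}

Let $\Psi_t=e^{\Phi_t}-1$. Up to bonuses, the value of $\Psi$ at the current state rises by $c$ in expectation in a travel round. It rises by $c/H$ per learning round when we sum over stages, and it cannot fall in a committed round. Since $\Psi$ is bounded and its entries only decrease, there can be few rounds of the first two kinds. This extends the explore-or-exploit argument of \citet{kearns}, using one-step backups as in \citet{efroni}.

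\begin{proposition}[Few bad rounds]\label{prop:count}
Let both players run Algorithm~\ref{alg:inner} from any state of any game. The expected number of rounds $t\le T$ in which $\pi_t$ is not an $\epsilon$-equilibrium around $s_t$ is at most $5000\,S^2A^2H^5L^3/\epsilon^2$.
\end{proposition}

\subsection{From a count to a single round}

If a procedure has few bad rounds and its starting time is spread out, then each fixed round is unlikely to be bad. The extracted bits spread the start of each uniform phase. The end of that phase is harder to control, because bits may arrive arbitrarily slowly. Here we adapt the argument of \citet{norris}, who show that an $S$-state chain first visits a given state at time $t$ with probability at most $S/t$.

\begin{lemma}[Starting times]\label{lem:start}
For all $t\ge1$, a uniform phase starts in round $t$ with probability at most $4S/t$. A main phase starts in round $t+1$ with probability at most $30S^3j(t)/t$.
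\end{lemma}

A long uniform phase is harmless. Bits are scarce only where outcomes are nearly deterministic and nearly independent of the actions, and there uniform play is itself close to equilibrium.

\begin{lemma}[Uniform rounds]\label{lem:unif}
Let $\epsilon\in(0,H]$ and $t\ge1$. The probability that round $t$ is uniform and $\pi_t$ is not an $\epsilon$-equilibrium around $s_t$ is at most $160\,S^4A^2H^3j(t)/(t\epsilon^2)$.
\end{lemma}

Appendix~\ref{app:final} combines these results to prove Theorem~\ref{thm:main}.

\subsection{Discussion}

\textbf{Tightness of bounds.} Optimality refers to worst-case bounds that hold in all large rounds. Theorem~\ref{thm:lower} does not apply to a learner that is judged only in one round known in advance. We have not optimized the powers of $S$, $A$ and $H$.

\textbf{Mode of convergence.} The algorithm keeps restarting, so we do not claim almost sure convergence. Occasional large errors are the price of an exponent that does not depend on depth. Indeed, $p_k\to k$ as $p\to\infty$, so on the games of Theorem~\ref{thm:lower} an exponent valid for all moments is at most $1/(2+k)$.

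\textbf{Implementability.} Each player stores a number of variables polynomial in $S$, $A$ and $\ln t$, and never solves a game or a planning problem. The players exchange no messages and never estimate each other's actions. They do switch between kinds of rounds together, by applying the same rule to their common observations. This is more synchronization than smoothed best-response dynamics use.

\section{Conclusion}

Payoff-based learners can make the expected Nash gap of their current strategies decay as $\tO(t^{-1/3})$ in every zero-sum Markov game of finite diameter, and this anytime exponent is optimal. In an arbitrary game, the same rate holds at all states within any fixed travel time of the current one. It remains open to find the best dependence on $S$, $A$ and $H$, and to attain the same rate with dynamics that change gradually.

\appendix

\section{Notations}

\begin{center}
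\begin{tabular}{ll}
\toprule
$P_{s,\ell}$ & the true law $P(\cdot\mid s,\varphi^1(\ell),\varphi^2(\ell))$ of the next state under label $\ell$\\
$Q_t$ & the function $Q$ of round $t$, computed from $\Phi_{t-1}$\\
$\Psi_t$ & $e^{\Phi_t}-1$, with values in $[0,e-1]$\\
$\cT^i(u)(s,a,\nu)$ & $\bE\big[(1-\gamma)\frac{1+r^i}{2}+\gamma u(s')\big]$ at state $s$, when $a^i=a$ and $a^{-i}\sim\nu$\\
$\bE_t$ & expectation given both players' information just before they act in round $t$\\
$\cF_t$ & the $\sigma$-field generated by $s_1$ and all draws made in rounds $1,\dots,t-1$\\
\bottomrule
\end{tabular}
\end{center}
The $\sigma$-field $\cF_t$ determines $s_t$ and the phase of round $t$. The private tables of a main phase are drawn in its first round.

\section{Supporting lemmas}

\subsection{Concentration}\label{app:conc}

For a run of Algorithm~\ref{alg:inner}, let $\cG$ be the event that the following three properties hold.
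\begin{itemize}
\item[(G1)] Every joint action equals $(\varphi^1(\ell),\varphi^2(\ell))$ for some label $\ell$.
\item[(G2)] At the start of every round, for all $s$, $\ell$ and $f:\cS\to[0,1]$,
\[
-\ln P_{s,\ell}e^{-f}-b(n(s,\ell))\ \le\ \widehat P_{s,\ell}f\ \le\ \ln P_{s,\ell}e^{f}+b(n(s,\ell)).
\]
\item[(G3)] For every completed stage, consisting of rounds $t_1,\dots,t_m$ at a state $s$, and for $i=1,2$,
\[
\max_a\frac1m\sum_{h=1}^m\cT^i(u^i_{t_h})(s,a,\nu_h^{-i})\le\tilde u^i .
\]
\end{itemize}

\begin{lemma}\label{lem:good}
$\bP(\cG)\ge1-1/T$.
\end{lemma}

\begin{proof}
Property (G1) fails with probability at most $A^2(1-A^{-2})^M\le A^2e^{-L}$.

For (G2), condition on the tables. The next states recorded for $(s,\ell)$ can be realized as an initial segment of an i.i.d.\ sequence with law $P_{s,\ell}$. Let $\widehat P_n$ be the empirical law of its first $n$ terms. The method of types \citep[Theorem~11.2.1]{cover} gives
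\[
\bP\big(\mathrm{KL}(\widehat P_n\|P_{s,\ell})>\lambda\big)\le(n+1)^Se^{-n\lambda}.
\]
For $\lambda=b(n)$ and $1\le n\le T$, this is at most $e^{-L}$. On the complementary event, apply the variational inequality $\widehat Pf\le\ln Pe^f+\mathrm{KL}(\widehat P\|P)$ to $f$ and to $-f$ to obtain (G2). For $n=0$, (G2) holds because $b(0)\ge1$. So (G2) fails with probability at most $SMTe^{-L}$.

For (G3), we follow \citet{neu}. Fix a player $i$, a state $s$ and a stage index, and write $\nu_h=\nu_h^i$. Given the past and $a_h=a$, the loss $g_h$ has mean $\mu_h(a)=1-\cT^i(u^i_{t_h})(s,a,\nu^{-i}_h)$. Put $y=\eta g_h\one\{a_h=a\}/\nu_h(a)$. Since $g_h\le1$, we have $\eta\hat g_h(a)\le y/(1+y)\le\ln(1+y)$. The conditional mean of $e^{\eta\hat g_h(a)}$ is therefore at most $1+\eta\mu_h(a)\le e^{\eta\mu_h(a)}$. By the maximal inequality for nonnegative supermartingales, outside an event of probability $Ae^{-L}$, the stage, if completed, satisfies
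\begin{equation}\label{eq:ixconc}
\sum_h\hat g_h(a)\le\sum_h\mu_h(a)+L/\eta\qquad\text{for all }a .
\end{equation}
The standard inequality for exponential weights with nonnegative losses is
\[
\sum_h\langle\nu_h,\hat g_h\rangle\le\sum_h\hat g_h(a)+\frac{\ln A}{\eta}+\frac\eta2\sum_{h,a'}\nu_h(a')\hat g_h(a')^2 .
\]
Moreover, $\langle\nu_h,\hat g_h\rangle=g_h-\eta\sum_{a'}\hat g_h(a')$ and $\nu_h(a')\hat g_h(a')^2\le\hat g_h(a')$. With \eqref{eq:ixconc}, this gives
\[
\sum_h\big(g_h-\mu_h(a)\big)\le\frac{2L}{\eta}+\frac{3\eta A}{2}\Big(m+\frac L\eta\Big)=\frac72\sqrt{ALm}+\frac32AL .
\]
If $AL\le m$, the right side is at most $5\sqrt{ALm}$. Otherwise the left side is at most $m\le\sqrt{ALm}$. Dividing by $m$ gives (G3). Each state has at most $T$ stages, so (G3) fails with probability at most $2SATe^{-L}$.

The total failure probability is at most $4SA^2LTe^{-L}\le4SA^2Te^{-L/2}\le1/T$.
\end{proof}

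\subsection{Markov chain tools}

A \emph{procedure} is a fixed rule of play for both players that starts with empty memory. A \emph{marking rule} marks each round of a run or not, based on the run up to and including that round. It has \emph{budget} $G$ if the expected number of marked rounds is at most $G$ from every initial state.

\begin{lemma}[Spreading]\label{lem:spread}
Fix a procedure, a marking rule with budget $G$, and a set $I\subseteq\{1,\dots,t\}$. For $n\in I$, let $E_n\in\cF_n$ be an event of probability at most $\rho$ on which the players follow the procedure from round $n$ until the current phase ends. Let $W_n\subseteq E_n$ be the event that this run lasts through round $t$ and marks it. Then $\sum_{n\in I}\bP(W_n)\le S\rho G$.
\end{lemma}

\begin{proof}
Let $f(x,k)$ be the probability that an uninterrupted run from $x$ marks its $(k+1)$-th round. Extend the run started in round $n$ by fictitious rounds after its phase ends. Given $\cF_n$, on $E_n$, the extended run has the law of an uninterrupted run from $s_n$. Hence
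\[
\bP(W_n)\le\bE[\one_{E_n}f(s_n,t-n)]\le\rho\sum_xf(x,t-n).
\]
Sum over $n$ and use $\sum_kf(x,k)\le G$.
\end{proof}

\begin{lemma}[Predictable regions]\label{lem:predict}
Let $\epsilon\in(0,H]$ and $q=\epsilon^2/(4H^3A^2)$. Suppose that, under uniform play from $x$, some sequence of $S$ outcomes has probability at least $1-q$. Then the uniform pair is an $\epsilon$-equilibrium around $x$.
\end{lemma}

\begin{proof}
Let $x=y_0,\dots,y_S$ be the states along this sequence, and let $Y=\{y_0,\dots,y_{S-1}\}$. Each outcome in the sequence has conditional probability at least $1-q\ge3/4$, so it is the unique most likely outcome at its state. Thus $y_{k+1}$ is a function of $y_k$. Two of the $S+1$ states coincide, so $y_S\in Y$, and most likely outcomes never lead out of $Y$.

Uniform play gives each joint action probability at least $A^{-2}$. At a state of $Y$, every joint action therefore produces an outcome other than the most likely one with probability at most $A^2q$. Call this a deviation.

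Let $s\in Y$. Under any strategies started at $s$, a deviation occurs in the first $k+1$ rounds with probability at most $(k+1)A^2q$. The value is then within $\sum_{k\ge0}2\gamma^k(k+1)A^2q=2H^2A^2q$ of the discounted reward along the path without deviations. So the Nash gap at $s$ is at most $4H^2A^2q=\epsilon^2/H\le\epsilon$.

Let $s\notin Y$. Reaching $s$ from $x$ requires a deviation, so $d(x,s)\ge1/(A^2q)\ge4H^2/\epsilon^2$. Then $\epsilon\sqrt{1+d(x,s)}\ge2H$, which bounds every Nash gap.
\end{proof}

\section{Sample complexity analysis}

\subsection{Inner loop}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
We show that, on $\cG$, the following holds at all times:
\begin{equation}\label{eq:super}
u^i(s)\ge\max_a\cT^i(u^i)\big(s,a,\bar\pi^{-i}(\cdot\mid s)\big)\qquad\text{for all }s\text{ and }i .
\end{equation}
It holds initially because $u^i\equiv1$. The entries $u^i(s)$ and $\bar\pi^{-i}(\cdot\mid s)$ are only overwritten together, by $\tilde u^i$ and $\frac1m\sum_h\nu^{-i}_h$. The map $\cT^i$ is monotone in $u$ and linear in $\nu$, and the new $u^i$ is at most every $u^i_{t_h}$. So (G3) gives \eqref{eq:super} at $s$. At the other states, the left side is unchanged and the right side does not increase.

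The right side of \eqref{eq:super} is a monotone $\gamma$-contraction applied to $u^i$. Its fixed point is the rescaled best-response value $\frac12\big(1+H^{-1}\max_{\hat\pi^i}v^i_{\hat\pi^i,\bar\pi^{-i}}\big)$. Iterating the contraction shows that $u^i$ dominates this fixed point. Summing over the players gives $\nag(\bar\pi;s)\le2H(u^1(s)+u^2(s)-1)\le2Hw(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Fix $t$ and $s$, and put $\lambda=w_t(s)^2/2$. We prove by induction on $n=0,\dots,t$ that
\[
1-e^{-\Phi_n(x)}\ge\lambda-c(1+d(x,s))\qquad\text{for all }x .
\]
For $n=0$ this holds because $1-e^{-1}>1/2$. In round $n$, only the entry $x=s_n$ can change. We may assume that it does change and that $d(x,s)<\infty$. Then
\begin{equation}\label{eq:changed}
\Phi_n(x)+c\ge\max\{w_n(x)^2,\ \max_\ell Q_n(\ell)\}.
\end{equation}
If $x=s$, use $1-e^{-y}\ge y/2$ on $[0,1]$ and $w_n\ge w_t$ to get $1-e^{-\Phi_n(s)}\ge\lambda-c$.

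If $x\ne s$, conditioning on the first step shows that some joint action $a$ satisfies
\[
1+\sum_yP(y\mid x,a)\,d(y,s)\le d(x,s),
\]
with the convention $0\cdot\infty=0$. By (G1), this action has a label $\ell$. By (G2), $Q_n(\ell)\ge-\ln P_{x,\ell}e^{-\Phi_{n-1}}$. With \eqref{eq:changed}, this gives
\[
P_{x,\ell}e^{-\Phi_{n-1}}\ge e^{-\Phi_n(x)-c}\ge e^{-\Phi_n(x)}-c .
\]
The induction hypothesis now yields
\[
1-e^{-\Phi_n(x)}\ge P_{x,\ell}(1-e^{-\Phi_{n-1}})-c\ge\lambda-c\big(2+P_{x,\ell}\,d(\cdot,s)\big)\ge\lambda-c(1+d(x,s)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
In a committed round, $\pi_t=\bar\pi_t$ and $\Phi_t(s_t)=0$. On $\cG$, Lemmas~\ref{lem:cert} and~\ref{lem:opt} then give, for all $s$,
\[
\nag(\pi_t;s)\le2H\sqrt{2c(1+d(s_t,s))}=\epsilon\sqrt{1+d(s_t,s)} .
\]
Let $N$ be the number of travel and learning rounds. By Lemma~\ref{lem:good}, the expected number of bad rounds is at most $\bE N+1$. To bound $\bE N$, we use $\Psi_t+c\le2$ and
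\begin{equation}\label{eq:exp}
e^{y+\alpha-\beta}\ge e^y(1+\alpha-\beta)\ge e^y+\alpha-3\beta\qquad(y\in[0,1],\ \alpha,\beta\ge0).
\end{equation}

\emph{Travel rounds.} Here $\Phi_t(s_t)>0$, so line~\ref{line:phi} gives $\Phi_t(s_t)\le Q_t(\ell^*)-c$. Let $b_t$ be the bonus of the chosen label. If the inequalities of (G2) hold at the start of round $t$, then
\[
\Phi_t(s_t)+c-2b_t\le\ln\bE_t\,e^{\Phi_{t-1}(s_{t+1})},
\]
and \eqref{eq:exp} gives $\Psi_t(s_t)+c\le\bE_t\Psi_{t-1}(s_{t+1})+6b_t$. They fail with probability at most $1/T$, and in that case the left side is at most $2$. The bonuses of one pair $(s,\ell)$ sum to at most $2SL(2+\ln T)\le2SL^2$, and there are $SA^2L$ pairs. Hence
\begin{equation}\label{eq:travel}
\bE\sum_{t\text{ travel}}\big(\Psi_t(s_t)+c\big)\le\bE\sum_{t\text{ travel}}\Psi_{t-1}(s_{t+1})+12S^2A^2L^3+2 .
\end{equation}

\emph{Learning rounds.} Let $t$ be a learning round at $s$ that is not in the first stage. Let $t_1,\dots,t_m$ be the rounds of the preceding stage at $s$. In round $t_h$ we have $z^1+z^2-1\le\gamma w_{t_h}(s_{t_h+1})$. After that stage, $u^i(s)\le\tilde u^i$ for both players. Therefore
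\[
w_t(s)\le\frac\gamma m\sum_hw_{t_h}(s_{t_h+1})+(1-\gamma)\cdot10H\sqrt{AL/m},
\]
and convexity of the square gives
\[
w_t(s)^2\le\frac\gamma m\sum_hw_{t_h}(s_{t_h+1})^2+\frac{100HAL}{m}.
\]
Since $t$ is a learning round, $\Phi_t(s)\le w_t(s)^2-c$. Also, $w_n^2\le\Phi_{n-1}+c$ pointwise for every $n$, by line~\ref{line:phi} and the monotonicity of $w$. It follows that
\[
\Phi_t(s)+\frac cH-\frac{100HAL}{m}\le\frac\gamma m\sum_h\Phi_{t_h-1}(s_{t_h+1}).
\]
Apply the increasing convex map $y\mapsto e^y-1$, which vanishes at $0$, and use \eqref{eq:exp}:
\[
\Psi_t(s)+\frac cH\le\frac\gamma m\sum_h\Psi_{t_h-1}(s_{t_h+1})+\frac{300HAL}{m}.
\]
The stage containing $t$ has at most $(1+1/H)m\le2m$ rounds, and $\gamma(1+1/H)\le1$. Summed over that stage, the right side is at most $\sum_h\Psi_{t_h-1}(s_{t_h+1})+600HAL$.

Since $m_{k+1}\ge(1+\frac1{2H})m_k$, each state completes at most $1+3H\ln T\le HL$ stages. Its first stage has at most $2H$ rounds, each with $\Psi_t(s)+c/H\le2$. Summing over stages and states gives, on every sample path,
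\begin{equation}\label{eq:learn}
\sum_{t\text{ learning}}\Big(\Psi_t(s_t)+\frac cH\Big)\le\sum_{t\text{ learning}}\Psi_{t-1}(s_{t+1})+604\,SAH^2L^2 .
\end{equation}

\emph{Combining the inequalities.} In a committed round, $\Psi_t(s_t)=0\le\Psi_{t-1}(s_{t+1})$. Each entry of $\Psi$ is nonincreasing and lies in $[0,2]$, so
\[
\sum_{t=1}^T\big(\Psi_{t-1}(s_{t+1})-\Psi_t(s_t)\big)\le2+\sum_{y\in\cS}\sum_{t=1}^{T-1}\big(\Psi_{t-1}(y)-\Psi_{t+1}(y)\big)\le2+4S .
\]
Together with \eqref{eq:travel} and \eqref{eq:learn}, this gives $(c/H)\,\bE N\le624\,S^2A^2H^2L^3$. Thus $\bE N\le4992\,S^2A^2H^5L^3/\epsilon^2$, and the claim follows because $\epsilon\le H$.
\end{proof}

\subsection{Outer loop}

We begin with two facts that hold on every sample path.

First, every uniform phase is nonempty, and if it ends, its last round appends a bit. To see this, suppose all registers have fewer than $j(\tau)$ bits when a uniform phase starts in round $\tau$, as is true for $\tau=1$. Let the next main phase start in round $\sigma>\tau$. Before round $\sigma-1$, all registers had fewer than $j(\sigma-1)\le j(\sigma)$ bits. So that round appended a bit, and the longest register is now unique and has exactly $j(\sigma)$ bits. The next uniform phase starts in a round $\tau'$ with $j(\tau')=j(\sigma)+1$, which continues the induction.

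Second, call a round of a run of uniform play \emph{fresh} if it is the run's first visit to its state, or if its outcome differs from that of the run's previous visit to that state. If $n\le t$ lie in the same uniform phase, then
\begin{equation}\label{eq:fresh}
\text{the run started in round $n$ has at most $K_t:=3Sj(t)$ fresh rounds through round $t$.}
\end{equation}
Indeed, at most $S$ of them are first visits, and each of the others appends a bit. After round $t$, each of the $2S$ registers has at most $j(t)$ bits.

\begin{proof}[Proof of Lemma~\ref{lem:start}]
\emph{Uniform phases.} The case $t=1$ is trivial, so let $2^j\le t<2^{j+1}$ with $j\ge1$. A uniform phase can start in round $t$ only if the first $j$ bits of some register spell $t-2^j$.

The outcomes of the successive uniform rounds at a state $s$ can be realized as an initial segment of an i.i.d.\ sequence $Y_1,Y_2,\dots$. Register $(s,0)$ is a prefix of the string obtained by comparing the entries of the unequal pairs among $(Y_1,Y_2),(Y_3,Y_4),\dots$. Register $(s,1)$ is obtained in the same way from $(Y_2,Y_3),(Y_4,Y_5),\dots$. If $Y_1$ is almost surely constant, both strings are empty. Otherwise, by symmetry, each is a sequence of independent fair bits. A union bound over the registers gives the probability bound $2S\cdot2^{-j}\le4S/t$.

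\emph{A bound for uniform play.} Fix a marking rule for uniform play with budget $G$. Let $W$ be an event on which round $t$ is uniform and is marked by the run started in round $n$, for every $n\le t$ in the same phase. We claim that
\begin{equation}\label{eq:surprise}
\bP(W)\le10S^2G/t .
\end{equation}
On $W$, let $\tau$ be the first round of that phase. Let $I$ be the set of integers in $(t/2,t]$, so $|I|\ge t/2$. Apply Lemma~\ref{lem:spread} with $E_n=\{\text{a uniform phase starts in round }n\}$ and $\rho=8S/t$. This gives $\bP(W,\tau>t/2)\le8S^2G/t$. Apply it again with $E_n=\{\text{round $n$ is uniform}\}$ and $\rho=1$, which is allowed because uniform play has no memory. The event $W\cap\{\tau\le t/2\}$ lies in $W_n$ for every $n\in I$, so $(t/2)\,\bP(W,\tau\le t/2)\le SG$. Adding the two bounds proves \eqref{eq:surprise}.

\emph{Main phases.} If a main phase starts in round $t+1$, then round $t$ is uniform and appends a bit. It is therefore fresh for the run started in any round $n\le t$ of its phase. By \eqref{eq:fresh}, it is among the first $K_t$ fresh rounds of that run. Mark the first $K_t$ fresh rounds, and apply \eqref{eq:surprise} with $G=K_t$.
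\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unif}]
Call a state \emph{exposed} if the uniform pair is not an $\epsilon$-equilibrium around it. In a run of uniform play, mark a round if its state is exposed and at most $K_t$ fresh rounds precede it. This mark is determined before the round is played.

Given the past, at most one sequence of $S$ outcomes makes none of the next $S$ rounds fresh, counting the current round. By Lemma~\ref{lem:predict}, the $S$ rounds beginning with a marked round therefore contain a fresh round with conditional probability at least $q$. When they do, the earliest such round is among the first $K_t+1$ fresh rounds of the run. So this happens for at most $S(K_t+1)$ marked rounds. The marking rule thus has budget
\[
G=\frac{S(K_t+1)}{q}\le\frac{16S^2A^2H^3j(t)}{\epsilon^2}.
\]
By \eqref{eq:fresh}, the event that round $t$ is uniform and $s_t$ is exposed satisfies the hypothesis of \eqref{eq:surprise}, which gives the claim.
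\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:final}

Lemma~\ref{lem:unif} with $\epsilon=\epsilon(t)\ge\epsilon(4t)$ covers the event that round $t$ is uniform. A main phase of level $j$ lies within $[2^{j-1},2^{j+1})$, so it can contain $t$ only if $j\in\{j(t)-1,j(t)\}$. Fix such a level $j\ge1$. Then $t<2^{j+1}\le4t$, and so $\epsilon(4t)\le\epsilon(2^{j+1})\le\epsilon(t)$.

Take as the procedure Algorithm~\ref{alg:inner} with accuracy $\epsilon(2^{j+1})$ and horizon $2^{j+1}$. Mark the rounds in which the played pair is not an $\epsilon(2^{j+1})$-equilibrium around the current state. By Proposition~\ref{prop:count}, this rule has budget
\[
G=5000\,S^2A^2H^5\lceil4\ln(8SAt)\rceil^3/\epsilon(4t)^2 .
\]
Let $I=\{n:2\le n\le t,\ j(n)=j\}$, and let $E_n$ be the event that a main phase starts in round $n$. For $n\in I$ we have $n-1\ge n/2>t/8$, so Lemma~\ref{lem:start} gives $\bP(E_n)\le240S^3j(t)/t$.

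If round $t$ lies in the main phase of level $j$ and $\pi_t$ is not an $\epsilon(t)$-equilibrium around $s_t$, then round $t$ is marked. By Lemma~\ref{lem:spread}, this has probability at most $240S^4j(t)G/t$. Adding the two levels and the uniform case proves the theorem. \qed

\section{Proof of corollaries}

\subsection{Proof of Corollary~\ref{cor:rate}}

Let $X\le2H$ be the maximum in the statement, and let $\theta=(B\kappa/t)^{1/(2+p)}$. If $\theta\ge1$, the bound is trivial. Otherwise, $\epsilon(t)=H\theta/\sqrt B$ and $\epsilon(4t)^2\ge\epsilon(t)^2/4$. Theorem~\ref{thm:main} gives
\[
\bP\big(X>\epsilon(t)\sqrt{1+R}\big)\le\frac{4CB\kappa\ln^4(2SAt)}{t\theta^2}=4C\theta^p\ln^4(2SAt).
\]
Hence
\[
\|X\|_p\le H\theta\sqrt{(1+R)/B}+2H\theta\big(4C\ln^4(2SAt)\big)^{1/p}.
\]
The first claim follows from $y^{1/p}\le1+y$. The others follow by taking $R=D$, for which $X=\nag(\pi_t)$. \qed

\subsection{Proof of Corollary~\ref{cor:rational}}

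As in \citet{ouhamma}, we absorb the opponent into the environment. Consider the game in which player $-i$ has a single action and the outcome laws are averaged over $\pi^{-i}$. Our model includes this game, since it allows rewards that are random and correlated with the next state. The observations of player $i$ have the same law in both games. A player with a single action trivially follows Algorithm~\ref{alg:outer}, and the Nash gap of the new game is the quantity in the statement. Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} therefore apply. \qed

\section{Limits of anytime learning: proof of Theorem~\ref{thm:lower}}

\paragraph{The games.} The states are $0,\dots,k$ and $\top$, and play starts at $0$. Player~1 has actions $+$ and $-$, and player~2 has one action.
\begin{itemize}
\item At a state $h<k$, action $-$ pays $0$ and leads to $0$. Action $+$ pays $-1$ and leads to $h+1$, except that at $h=k-1$ it leads to $k$ with probability $1/B$ and to $0$ otherwise.
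\item At state $k$, action $\pm$ pays $0$. It leads to $\top$ with probability $\frac12\pm\Delta$ and to $0$ otherwise.
\item At state $\top$, both actions pay $1$ and lead to $0$.
\end{itemize}
The chain of uniform play does not depend on $\Delta$. It is irreducible and has a loop at $0$. State $0$ can be reached from any state in at most two steps, and any state can be reached from $0$ in expected time at most $2(kB+1)$. So $D\le2kB+4$.

With $\gamma=1/2$, the Bellman equation gives optimal values $0$ at each $h<k$, $\frac12(\frac12+|\Delta|)$ at $k$, and $1$ at $\top$. In terms of optimal action values, action $+$ loses more than $1/2$ at each $h<k$, and the worse action at $k$ loses $|\Delta|$. Therefore every $\pi$ satisfies
\begin{equation}\label{eq:gates}
\pi^1(+\mid h)\le2\nag(\pi)\quad(h<k),\qquad|\Delta|\,\pi^1(\text{worse action}\mid k)\le\nag(\pi).
\end{equation}

Let $\alpha=1/(2+p_k)\le1/3$ and $c_0=B^\alpha/15$. If the theorem fails, there is a $t_0$ such that $\|\nag(\pi_t)\|_p\le c_0t^{-\alpha}$ for all $t\ge t_0$ and all $\Delta$. We derive a contradiction.

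\paragraph{State $k$ is rarely visited.} Fix $t\ge t_0$, and put $\delta=2c_0t^{-\alpha}$ and $f_h=\bP(s_{t+h}=h)$. State $h+1$ is entered only by playing $+$ at $h$. By \eqref{eq:gates} and H\"older's inequality,
\[
f_{h+1}\le\bE\big[\one\{s_{t+h}=h\}\cdot2\nag(\pi_{t+h})\big]\le\delta f_h^{1-1/p},
\]
with an extra factor $1/B$ when $h=k-1$. Since $f_0\le1$ and $p_k=1+(1-1/p)+\dots+(1-1/p)^{k-1}$, induction gives $f_k\le\delta^{p_k}/B$. Now $\alpha p_k=1-2\alpha$, so the expected number $N_T$ of visits to $k$ before round $T$ satisfies
\[
N_T\le t_0+k+\frac{(2c_0)^{p_k}\,T^{2\alpha}}{2\alpha B}.
\]

\paragraph{State $k$ must be visited often.} Let $\Delta=8c_0T^{-\alpha}$, with $T\ge t_0$ large enough that $\Delta\le1/4$. By \eqref{eq:gates}, the mean of $\pi_T^1(-\mid k)$ is at most $1/8$ in $\mathcal M_\Delta$ and at least $7/8$ in $\mathcal M_{-\Delta}$. The two laws of the history up to $s_T$, including the learner's randomness, are thus at total variation distance at least $3/4$. By Pinsker's inequality, their KL divergence exceeds $1$.

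The two games differ only at state $k$. By the chain rule, the divergence equals
\[
N_T\cdot2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2N_T .
\]
Substituting the bound on $N_T$ and letting $T\to\infty$, we obtain
\[
1\le\frac{128\,(2c_0)^{2+p_k}}{\alpha B}=\frac{128}{\alpha}\Big(\frac2{15}\Big)^{1/\alpha}.
\]
The function $x\mapsto128x(2/15)^x$ is decreasing for $x\ge3$ and equals $3072/3375<1$ at $x=3$. Since $1/\alpha\ge3$, this is a contradiction. \qed

\end{document}
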